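# Universal Aggregation with Exact Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the aggregation of $M$ vectors in Gaussian noise when the weights range over any set that is stable under permuting and shrinking coordinates. Dai, Rigollet, Xia and Zhang [DRXZ14] showed that one estimator attains the known rates for seven such sets. We give a single formula for the optimal remainder over all of them, including its dependence on the confidence level. Under mild conditions the formula has the right order, and for sparse problems it has the right constant. One estimator, which knows neither the set nor the confidence level, attains this constant up to any prescribed factor larger than one, for every dictionary of bounded norm. In particular, $\ell_q$-aggregation costs $(1-q)^{1-q}(1-q/2)^{q-2}$ times the minimax risk over the $\ell_q$-ball.

## 1. Introduction

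Let $Y\sim\mathcal N(\mu,\sigma^2I_n)$, with $\mu$ unknown and $\sigma$ known. Let $\mu_1,\dots,\mu_M\in\mathbb R^n$, $M\ge2$, be a dictionary with $\max_j\|\mu_j\|\le B$, and write $\mu_\theta=\sum_j\theta_j\mu_j$. Aggregation over $\Theta\subset\mathbb R^M$ asks for an estimator $\tilde\mu$ such that, for every $\mu$, with probability at least $1-\delta$,
$$
\|\tilde\mu-\mu\|^2\le\inf_{\theta\in\Theta}\|\mu_\theta-\mu\|^2+\Delta. \tag{1.1}
$$
The *price* $\Delta(\Theta,\delta)$ is the infimum of the numbers $\Delta$ for which this is possible for every dictionary.

Nemirovski [Nem00] proposed three sets $\Theta$, whose optimal rates were established in [Tsy03]. Three more appeared in [BTW07, Lou07, WPGY14]. Following a suggestion of [BTW07], Rigollet and Tsybakov [RT11] handled five sets with one estimator, in expectation. The authors of [DRXZ14] added a seventh set and handled all seven with high probability, by $Q$-aggregation of projection estimators. Later work on affine estimators includes [Bel18] and [Pen26]. These results treat the sets one by one, and their upper and lower bounds differ by numerical factors.

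We ask whether there is a formula behind the list, and whether universality costs even a constant factor. Take $\sigma=B=1$ and $x=\log(1/\delta)$. Our answer is that the price is given by
$$
\sup_{\theta\in\Theta}\Big\{2\sum_{j=1}^M|\theta|_{(j)}\sqrt{2\log(eM/j)}+2x-\big(|\theta|_2-\sqrt{2x}\big)_+^2\Big\}, \tag{1.2}
$$
up to absolute constants in general, and up to a factor $1+o(1)$ for sparse problems. For such problems universality is free to first order.

The closest results with exact constants concern well-specified models and special dictionaries. Donoho and Johnstone [DJ94] found the minimax risk over $\ell_q$-balls for an orthonormal dictionary, and [ABDJ06] attained it adaptively. Su and Candès [SC16] treated sparse vectors under Gaussian designs. Here the dictionary may have arbitrary correlations and $\mu$ is arbitrary. Misspecification turns out to change the constants.

Section 2 presents the estimator and the two matching bounds. Section 3 evaluates (1.2) on examples. Proofs are in the appendices.

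**Notation.** We write $[M]=\{1,\dots,M\}$, and $|\theta|_{(1)}\ge\dots\ge|\theta|_{(M)}$ for the ordered absolute coordinates of $\theta$. The set $\mathsf B_q(R)$ is the $\ell_q$-ball of radius $R$, and $\mathsf B_0(D)$ is the set of $D$-sparse vectors. We write $\mathcal K$ for the Kullback–Leibler divergence and $\bar\Phi=1-\Phi$ for the standard normal tail. Throughout, $x=\log(1/\delta)$. The constants $c,C>0$ are absolute, and $C_\varepsilon$ depends only on $\varepsilon$.

## 2. Aggregation over symmetric sets

**Condition 1.** The set $\Theta$ is nonempty. If $\theta\in\Theta$ and $|\theta'|_{(j)}\le|\theta|_{(j)}$ for all $j$, then $\theta'\in\Theta$.

The seven sets of [DRXZ14] satisfy this condition. Each has the form
$$
\Theta=\mathsf B_0(D)\cap\mathsf B_q(R),\qquad D\in[M],\quad q\in(0,1],\quad R\in(0,\infty]. \tag{2.1}
$$

Let $\lambda_j=\sqrt{2\log(eM/j)}$, and let $\|s\|_*=\sum_j\lambda_j|s|_{(j)}$ be the sorted $\ell_1$ norm of [BBSSC15]. Define
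$$
\psi_x(s)=2\|s\|_*+2x-\big(|s|_2-\sqrt{2x}\big)_+^2,
$$
$$
\Psi_x=\sup_{\theta\in\Theta}\psi_x(B\theta/\sigma),\qquad d=\sup_{\theta\in\Theta}\sum_j\min(B|\theta_j|/\sigma,1).
$$
The number $d$ is an effective dimension, and always $d\le\Psi_x$. We call a problem *sparse* when $d$ is negligible compared with $\Psi_x$.

### 2.1 Sharp oracle inequalities

Dividing $Y$ by $\sigma$ and the dictionary by $B$ replaces $\theta$ by $B\theta/\sigma$. We therefore take $\sigma=B=1$ in the construction and in all proofs. Fix an integer $K\ge4$, and put
$$
T=1-1/K,\qquad a_j=\big\lceil\lambda_j+4\sqrt{\log K}\big\rceil .
$$

Let $Y_t=tY+\beta_t$, where $\beta$ is an independent Brownian bridge on $[0,1]$ with values in $\mathbb R^n$. Then $Y_t=t\mu+W_t$ for a standard Brownian motion $W$. The vector $\tilde Y=KY_{1/K}$ serves as a pilot estimator.

Given $\tilde Y$, define a prior $\pi$ by the following successive draws.

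1. A rate $\kappa$ is uniform on $G=\{(i-\frac12)/K:i\in[K]\}$.
2. An integer $k\in[M]$ has probability $2^{-k}$, with the leftover mass going to $k=M$.
3. Labels $v_1,\dots,v_M$ are i.i.d., and equal to $0$ with probability $M/(M+k)$. Given that it is nonzero, a label equals $\pm a/\kappa$ with probability $2^{-a-2}$ for each sign and each $a\in[a_1]$. With the remaining probability, which is at least $1/2$, it equals a symbol $\star$.
4. Let $S=\{j:v_j=\star\}$, and let $P_S$ project onto the span of $(\mu_j)_{j\in S}$. Draw $g\sim\mathcal N(0,K^3P_S)$.

Each draw defines the vector
$$
f=P_S\tilde Y+g+(I-P_S)\sum_{j\notin S}v_j\mu_j .
$$
For $t\in[1/K,1]$, let $U$ and $m$ solve
$$
U_t(f,\kappa)=\kappa\int_{1/K}^t\langle f-m_u,dY_u-m_u\,du\rangle-\frac{\kappa^2}2\int_{1/K}^t\|f-m_u\|^2du,\qquad m_t=\frac{\int\kappa f e^{U_t}d\pi}{\int\kappa e^{U_t}d\pi}. \tag{2.2}
$$
Appendix A shows that this system is well posed. The aggregate is
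$$
\hat\mu=\mathbb E[\bar m\mid Y],\qquad \bar m=\frac1T\int_{1/K}^1m_t\,dt .
$$
The expectation is over the bridge, so $\hat\mu$ is not randomized. We make no claim of computational efficiency.

This is a progressive mixture [Cat04, Yan04] in continuous time, run on a sample cloned as in [Nem00]. Ordinary progressive mixtures are suboptimal in deviation [Aud07]. The second-order correction in (2.2) adapts ideas of [Win17] and [HZC23], and the weighting by $\kappa$ comes from [KvE15].

**Theorem 1.** *For all $\mu\in\mathbb R^n$, $\theta\in\mathbb R^M$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$
\|\hat\mu-\mu\|^2\le\|\mu_\theta-\mu\|^2+\frac{\sigma^2}{T^2}\Big[\max_{s:\,|s_j|\le B|\theta_j|/\sigma\ \forall j}\big\{\psi_x(s)+10\sqrt{\log K}\,|s|_1\big\}+9K\log K\Big].
$$

**Theorem 2.** *For every $\Theta$ satisfying Condition 1 and every $\delta\in(0,1)$, the same estimator $\hat\mu$ satisfies (1.1) with*
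$$
\Delta=\frac{\sigma^2}{T^2}\Big[\big(\sqrt{\Psi_x}+\sqrt{50\,d\log K}\big)^2+9K\log K\Big].
$$

### 2.2 Lower bounds

**Condition 2.** We have $\delta\le1/4$, $\ \sigma\sqrt{2x}\le B\sup_{\theta\in\Theta}|\theta|_1$, and $n\ge\min\{M,\,6(d+1)\log^8(eM)\}$.

The second requirement excludes confidence levels at which the noise in a single direction exceeds the size of the whole model. The third allows $M$ to be much larger than $n$.

**Theorem 3.** *Under Conditions 1 and 2, the following hold for every $\varepsilon\in(0,1)$.*

*(i) $\Delta(\Theta,\delta)\ge\sigma^2\big[(1-\varepsilon)\Psi_x-C_\varepsilon\big(d+\min(x,\log M)\big)\big]$.*

*(ii) For the sets (2.1), the term $\min(x,\log M)$ in (i) can be replaced by $1$.*

*(iii) $\Delta(\Theta,\delta)\ge c\,\sigma^2\Psi_x$.*

Since $\Psi_x\ge d+2x$ by Lemma C.1, Theorems 2 and 3 give the announced formula.

**Corollary 1.** *Under Conditions 1 and 2,*
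$$
c\,\sigma^2\Psi_x\le\Delta(\Theta,\delta)\le C\sigma^2\Psi_x .
$$
*Along any sequence of problems with $d+\min(x,\log M)=o(\Psi_x)$,*
$$
\Delta(\Theta,\delta)=(1+o(1))\,\sigma^2\Psi_x,
$$
*and $\hat\mu$ attains this price up to the factor $(1-1/K)^{-2}+o(1)$. For the sets (2.1), it suffices that $d+1=o(\Psi_x)$.*

Sparsity is needed for the second statement. For $\Theta=\mathbb R^M$ and fixed $\delta$, we have $d=M$ and $\Psi_x\sim4M$, whereas least squares pays at most $(1+o(1))\sigma^2M$. When $d$ is comparable to $\Psi_x$, we determine only the order of the price.

## 3. Universal aggregation

Condition 2 is assumed throughout this section.

### 3.1 The classical types

For the set (2.1), put
$$
\rho=\frac{BR}\sigma,\qquad k=\min(D,\rho^q),\qquad\lambda=\sqrt{2\log(M/k)},\qquad c_q=\frac{(1-q)^{1-q}}{(1-q/2)^{2-q}}.
$$

**Corollary 2.** *Fix $q$ and $\delta$. If $M/k\to\infty$ and $\rho/\lambda\to\infty$, then $\Delta(\Theta,\delta)\sim\sigma^2F$, where*
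$$
F=\begin{cases}c_q\,\rho^q\lambda^{2-q}&\text{if }\rho D^{-1/q}\le\frac{2-2q}{2-q}\lambda,\\[2pt] D\big[\lambda^2-(\lambda-\rho D^{-1/q})_+^2\big]&\text{otherwise.}\end{cases} \tag{3.1}
$$

| Type | $\Theta$ | Price divided by $\sigma^2$ |
|---|---|---|
| Model selection | $\mathsf B_0(1)\cap\mathsf B_1(1)$ | $2\log M$ |
| Convex | $\mathsf B_1(1)$ | $2\rho\sqrt{2\log(M/\rho)}$ |
| $D$-linear | $\mathsf B_0(D)$ | $2D\log(M/D)$ |
| $D$-convex | $\mathsf B_0(D)\cap\mathsf B_1(1)$ | $D[\lambda^2-(\lambda-\rho/D)_+^2]$ |
| $\ell_q$ | $\mathsf B_q(R)$ | $c_q\,\rho^q[2\log(M/\rho^q)]^{1-q/2}$ |
| $D$-$\ell_q$ | $\mathsf B_0(D)\cap\mathsf B_q(R)$ | $F$ in (3.1) |

*Table 1. First-order prices in the regime of Corollary 2.*

The minimax risk found in [DJ94] is $\sigma^2\rho^q\lambda^{2-q}$ to first order. Aggregation costs $c_q$ times as much, and $c_q$ increases from $1$ to $2$ on $[0,1]$. The rate of $D$-$\ell_q$ aggregation in [DRXZ14] is the minimum of two other rates. Its exact price is strictly below the corresponding minimum when $\rho D^{-1/q}/\lambda$ has a limit in $(\frac{2-2q}{2-q},1)$.

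The seventh type, linear aggregation, is not sparse. For fixed $\delta$, its classical price $\sigma^2M$ can be matched too. Clone $Y$ into independent observations with variances $\sigma^2/T$ and $K\sigma^2$. Compute $\hat\mu$ and the least squares estimator from the first, and combine them by $Q$-aggregation on the second. By [DRZ12, Corollary 3.1], this last step adds at most $4K\sigma^2\log(4/\delta)$ to the smaller of the two losses, with probability at least $1-\delta/2$.

### 3.2 Dependence on the confidence level

**Corollary 3.** *In the regime of Corollary 2, uniformly over the values of $\delta$ allowed by Condition 2,*
$$
\Delta(\mathsf B_0(D),\delta)\sim2\sigma^2\Big(\sqrt{D\log(M/D)}+\sqrt{\log(1/\delta)}\Big)^2,
$$
$$
\Delta(\mathsf B_1(1),\delta)\sim2\sigma B\sqrt{2\log(\sigma M/B)}+2\sigma^2\log(1/\delta).
$$

Complexity and confidence thus interact through a cross term in the first problem and simply add in the second.

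### 3.3 A type outside the list

To compete with every equally weighted ensemble of at least $D$ elements, take
$$
\Theta=\{\theta:|\theta|_1\le1,\ |\theta|_\infty\le1/D\}.
$$
Fix $\delta$, and let $\rho=B/\sigma\to\infty$ with $\max(D,\rho)=o(M)$. Then
$$
\Delta(\Theta,\delta)\sim2\sigma B\sqrt{2\log\frac M{\max(D,\rho)}}.
$$
Indeed, $d\le\rho$. The quantity $\Psi_0$ is at most $2\rho D^{-1}\sum_{j\le D}\lambda_j$, and at most its value for $\mathsf B_1(1)$. A vector with $\max(D,\lceil\rho\rceil)$ equal entries attains the smaller bound to first order. For $D\asymp M/\log M$ and $\rho\le D$, the price is of order $\sigma B\sqrt{\log\log M}$.

## Appendix A. Proofs of the main theorems

We first check that (2.2) is well posed. Let $I_t=\int m_u\,du$, $J_t=\int\langle m_u,dY_u\rangle$ and $L_t=\int\|m_u\|^2du$, with integrals over $[1/K,t]$. Then
$$
U_t=\kappa\langle f,Y_t-Y_{1/K}-(1-\kappa)I_t\rangle-\tfrac{\kappa^2}2(t-\tfrac1K)\|f\|^2-\kappa J_t+(\kappa-\tfrac{\kappa^2}2)L_t .
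$$
The prior is a finite mixture of possibly degenerate Gaussian laws. Hence $m_t$ is a smooth function of $(t,\tilde Y,Y_t,I_t,J_t,L_t)$, and (2.2) is a finite-dimensional stochastic differential equation with locally Lipschitz coefficients.

Moreover, $m_t$ is a convex combination of the means of the tilted Gaussian components. Its norm is therefore at most a constant times $1+\|\tilde Y\|+\|Y_t\|+\|I_t\|$. Gronwall's lemma excludes explosion and shows that $\bar m$ is integrable. The laws of the path under different $\mu$ are equivalent, so the strong solution is the same functional of the path for all $\mu$.

Let $\pi_0$ be the prior law of $(\kappa,k,v)$. We say that a law $\nu$ of $(\kappa,k,v)$ *represents* $\theta$ if, under $\nu$, the objects $\kappa,k,S$ are constant and the labels $v_j$, $j\notin S$, are independent with means $\theta_j$. Its cost is
$$
\Gamma(\nu)=\kappa\sum_{j\notin S}\operatorname{Var}_\nu(v_j)+\frac1\kappa\Big\{2\mathcal K(\nu,\pi_0)+(1+3\log K)|S|\Big\}. \tag{A.1}
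$$

**Lemma A.1.** *If $\nu$ represents $\theta$, then for every $\mu$,*
$$
\mathbb E\exp\Big\{\frac{1-\kappa}2\Big[T\big(\|\hat\mu-\mu\|^2-\|\mu_\theta-\mu\|^2\big)-\Gamma(\nu)\Big]\Big\}\le1 .
$$

*Proof.* Itô's formula gives $de^{U_t}=\kappa e^{U_t}\langle f-m_t,dY_t-m_tdt\rangle$. We may integrate this identity against $\pi$, since the Gaussian integrals above can be differentiated under the integral sign. The right side then vanishes by the definition of $m_t$. Thus $\int e^{U_1}d\pi=1$, and the Donsker–Varadhan inequality gives $\int U_1\,d\pi^*\le\mathcal K(\pi^*,\pi)$.

Apply this with $\pi^*$ obtained by drawing $(\kappa,k,v)$ from $\nu$ and, independently, $g\sim\mathcal N(P_S(\mu-\tilde Y),P_S)$. Under $\pi^*$, the mean of $f$ is $\bar f=P_S\mu+(I-P_S)\mu_\theta$, so $\|\bar f-\mu\|\le\|\mu_\theta-\mu\|$. By independence and $\|\mu_j\|\le1$,
$$
V:=\int\|f-\bar f\|^2d\pi^*\le|S|+\sum_{j\notin S}\operatorname{Var}_\nu(v_j).
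$$

Put $N=\int_{1/K}^1\langle m_t-\bar f,dW_t\rangle$, with quadratic variation $\langle N\rangle=\int_{1/K}^1\|m_t-\bar f\|^2dt$. We use the identity
$$
2\langle\bar f-m_t,\mu-m_t\rangle=\|m_t-\mu\|^2-\|\bar f-\mu\|^2+\|m_t-\bar f\|^2
$$
and Jensen's inequality in $t$. They give
$$
T\big(\|\bar m-\mu\|^2-\|\bar f-\mu\|^2\big)\le\kappa V+\frac2\kappa\mathcal K(\pi^*,\pi)+2N-(1-\kappa)\langle N\rangle. \tag{A.2}
$$

Let $r\le|S|$ be the rank of $P_S$. The variable $Z=\|P_S(\tilde Y-\mu)\|^2/K$ is $\chi^2_r$, and
$$
2\mathcal K(\pi^*,\pi)=2\mathcal K(\nu,\pi_0)+r(3\log K-1+K^{-3})+K^{-2}Z .
$$
Multiply (A.2) by $(1-\kappa)/2$ and exponentiate. Given the path up to time $1/K$, the factor $\exp\{(1-\kappa)N-(1-\kappa)^2\langle N\rangle/2\}$ has mean at most one.

The variable $Z$ enters through $e^{\alpha Z/2}$, where $\alpha=(1-\kappa)/(\kappa K^2)\le1/2$. Since $\mathbb Ee^{\alpha Z/2}\le e^{\alpha r}$, we may replace $Z$ by $2r$. The bounds $K^{-3}+2K^{-2}\le1$ and $\kappa|S|\le|S|/\kappa$ then give the claim for $\bar m$. Jensen's inequality, conditionally on $Y$, gives it for $\hat\mu$. ∎

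### A.1 Proof of Theorem 1

For $\kappa\in[0,1)$, define
$$
H(\kappa)=\max_{0\le s_j\le|\theta|_{(j)}}\Big\{2\sum_ja_js_j-\kappa|s|_2^2+\frac{2x}{1-\kappa}\Big\}.
$$
Apply Lemmas A.1 and B.1 with the minimizer of $H$ over $G$, which is deterministic. By Markov's inequality, with probability at least $1-\delta$,
$$
T\big(\|\hat\mu-\mu\|^2-\|\mu_\theta-\mu\|^2\big)\le\min_GH+9K\log K .
$$

For each $\kappa\in[0,1)$, the interval $[T\kappa,T\kappa+1/K]$ contains some $\kappa'\in G$. Then $\kappa'\ge T\kappa$ and $1-\kappa'\ge T(1-\kappa)$. Replacing $s$ by $Ts$ shows that $H(\kappa')\le H(\kappa)/T$. Hence $\min_GH\le T^{-1}\inf_{[0,1)}H$.

The expression defining $H$ is concave in $s$ and convex in $\kappa$, and $s$ ranges over a compact box. Sion's minimax theorem lets us exchange the infimum and the maximum. By rearrangement, $\sum_ja_js_j\le\|s\|_*+5\sqrt{\log K}\,|s|_1$. Lemma C.1(a) concludes the proof. ∎

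### A.2 Proof of Theorem 2

Let $b=5\sqrt{\log K}$, $\gamma\in(0,1)$ and $s\in\Theta$. For each $j$,
$$
2b|s_j|-\frac\gamma2s_j^2\le\frac{2b^2}\gamma\min(|s_j|,1).
$$
Together with Lemma C.1(b), this gives
$$
\psi_x(s)+2b|s|_1\le\frac{\Psi_x}{1-\gamma}+\frac{2b^2d}\gamma .
$$
The infimum over $\gamma$ is $(\sqrt{\Psi_x}+\sqrt{2b^2d})^2$. If $\theta\in\Theta$, the box in Theorem 1 lies in $\Theta$. It remains to apply Theorem 1 along a deterministic sequence of weights approaching the infimum in (1.1). ∎

### A.3 Proof of Theorem 3

Write $\Delta=\Delta(\Theta,\delta)$. We use the bound $\bar\Phi(y)>e^{-(y+2)^2/2}$ for $y\ge0$, obtained by integrating the density over $[y,y+1]$.

**Step 1: two elementary bounds.** Let $z_\delta=\bar\Phi^{-1}(\delta)$. Then $z_\delta>2/3$ and $\sqrt{2x}-2\le z_\delta\le\sqrt{2x}$. Take all $\mu_j$ equal to a unit vector $e_0$. For $0<z<z_\delta$, both means $\pm ze_0$ belong to the model, by Condition 2. Under one of them, any estimator fails to have the right sign along $e_0$ with probability at least $\bar\Phi(z)>\delta$. Therefore
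$$
\Delta\ge z_\delta^2\ge\max\{cx,\ 2(1-\varepsilon)x-C_\varepsilon\}. \tag{A.3}
$$

Next, choose $s\in\Theta\cap[0,1]^M$ with $|s|_1\ge d-1$. Greedy grouping gives $p$ disjoint groups of coordinates with sums in $[1,2)$, where $(d-2)/2\le p\le d$. Give all indices in the $i$th group the $i$th basis vector as their dictionary element. The model then contains $\{\pm1\}^p$.

Under the uniform prior on this cube, the signs are independent given $Y$. The number of sign errors of any estimator thus stochastically dominates a binomial variable with parameters $p$ and $\bar\Phi(1)>1/7$. A binomial variable reaches the integer part of its mean with probability at least $1/2$, so $\Delta\ge\lfloor p/7\rfloor$. With (A.3), this gives $d+x\le C\Delta$. Hence (iii) follows from (i).

**Step 2: reduction.** It suffices to prove (i) and (ii) for $\varepsilon<1/4$, with $1-C\varepsilon$ in place of $1-\varepsilon$. Put $N_\ell=\lfloor e^\ell/\ell^2\rfloor$ and $\tau_\ell=\sqrt{2\log N_\ell}$. Choose an integer $\ell_0=\ell_0(\varepsilon)\ge3$ such that, for all $\ell\ge\ell_0$,
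$$
\tau_\ell\ge(1-\varepsilon)\sqrt{2\ell+4},\qquad2e^{-\varepsilon^2\tau_\ell^2/2}\le\ell^{-3}\le\varepsilon .
$$
If $d\ge e^{-\ell_0}M$, Lemma C.1(c) gives $\Psi_x\le2(1+\varepsilon)x+C_\varepsilon d$, and (A.3) finishes the proof. Assume from now on that $d<e^{-\ell_0}M$.

Let $s\in\Theta$ be nonnegative and nonincreasing. Let $0\le j_0\le M/2$ be an integer, let $0\le t_0\le\sum_{j\le j_0}s_j$, and put $r^2=t_0^2+\sum_{j>j_0}s_j^2$. Steps 3 to 5 prove that
$$
\Delta\ge2(1-2\varepsilon)\sum_{j>j_0}\lambda_js_j+2\sqrt{2x}\,r-r^2-C\varepsilon(x+r^2)-C_\varepsilon(d+1). \tag{A.4}
$$
We use a multiscale version of the independent blocks prior [Joh19]. Dictionary elements are repeated so that small weights can be pooled.

**Step 3: the dictionary.** Among the indices $j>j_0$, discard those with $j>e^{-\ell_0}M$. They satisfy $s_j<1$, because $d<e^{-\ell_0}M$. They therefore contribute at most $d$ to $r^2$, and at most $C_\varepsilon d$ to $\sum\lambda_js_j$.

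Divide the other indices $j>j_0$ into levels $\{j:e^{-\ell-1}M<j\le e^{-\ell}M\}$, for $\ell_0\le\ell\le\log M$. Within a level, each entry $s_j\ge1$ forms its own group. The smaller entries are pooled into groups with sums in $[1,2)$, leaving at most one group with sum below $1$. Apart from these leftover groups, there are at most $d$ groups in total.

Let $t_i$ be the sum of group $i\ge1$, let $\ell_i$ be its level, and let $t=(t_0,t_1,\dots)$. Then
$$
r^2-d\le|t|_2^2\le r^2+2d,\qquad\sum_{i\ge1}\ell_i^{-2}\le d+1. \tag{A.5}
$$
If $t=0$, the right side of (A.4) is negative for large $C_\varepsilon$, so assume $t\ne0$.

Assign mutually orthogonal subspaces to the groups, all orthogonal to a unit vector $e_0$. For a group of level $\ell$, choose $N_\ell$ unit vectors in its subspace with pairwise inner products at most $\ell^{-3}$ in absolute value. Dimension $\min(N_\ell,5\ell^7)$ suffices: use either a basis, or random signs and Hoeffding's inequality.

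Put each chosen vector in the dictionary as many times as its group has members, and add $j_0$ copies of $e_0$. This uses at most $M/2+M\sum_{\ell\ge3}\ell^{-2}\le M$ elements, and the rest are set to zero. The total dimension is at most $\min\{M,1+5(d+\log M)\log^7M\}\le n$.

**Step 4: a signal that cannot be located.** Independently, draw $u_i$ uniformly among the vectors of group $i$, and $u_0$ uniformly in $\{\pm e_0\}$. Put $h_i=(1-\varepsilon)\tau_{\ell_i}$, $z=(\sqrt{2x}-3)_+$, and
$$
f=\sum_{i\ge0}t_iu_i,\qquad\mu^\circ=\sum_{i\ge1}h_iu_i,\qquad\mu=\mu^\circ+\frac{zf}{|t|_2}.
$$
By Condition 1, $f=\mu_\theta$ for some $\theta\in\Theta$.

Suppose first that $Y\sim\mathcal N(\mu^\circ,I_n)$ given $u$. Let $b_i(Y)$ be the largest posterior probability of a value of $u_i$. Write $w_1,\dots,w_N$ for its possible values, $h=h_i$, $\tau=\tau_{\ell_i}$, and $\varphi$ for the standard Gaussian density. Splitting according to whether $\langle y,w_a\rangle>\tau$ gives
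$$
\mathbb Eb_i=\frac1N\int\max_a\varphi(y-hw_a)\,dy\le\bar\Phi(\tau-h)+\frac{e^{h\tau-h^2/2}}N\le2e^{-\varepsilon^2\tau^2/2}\le\ell_i^{-3}.
$$
Let $p_a$ be the posterior probabilities. The matrix $\mathbb E[u_iu_i^\top\mid Y]$ has the same operator norm as $(\sqrt{p_ap_{a'}}\langle w_a,w_{a'}\rangle)_{a,a'}$. Separating the diagonal bounds this norm by $b_i+\ell_i^{-3}$.

Let $\tilde\mu$ be any estimator, and let $e=e(Y)$ be a unit vector with $\tilde\mu=\|\tilde\mu\|e$. Let $\mu'$ be the component of $\mu$ orthogonal to $e_0$. Apply the Minkowski and Cauchy–Schwarz inequalities conditionally on $Y$, using the orthogonality of the subspaces. Since $h_i^2\le2\ell_i$ and $z^2\le2x$, we obtain
$$
\mathbb E\langle\mu',e\rangle^2\le\sum_{i\ge1}2\ell_i^{-3}\Big(h_i+\frac{zt_i}{|t|_2}\Big)^2\le8(d+1+\varepsilon x).
$$
The sign $u_0$ is independent of $(Y,\mu')$, so $\langle u_0,e\rangle\le0$ with conditional probability at least $1/2$. By Markov's inequality, the event
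$$
A=\big\{\langle\mu,e\rangle_+^2\le32(d+1+\varepsilon x)\big\}
$$
has probability at least $3/8$.

**Step 5: shifting the mean.** Now let $Y\sim\mathcal N(\mu,I_n)$ given $u$. The likelihood ratio between the two laws of $(u,Y)$ is $e^{z\zeta-z^2/2}$, with $\zeta$ standard normal under the first law. By the Neyman–Pearson lemma, $A$ now has probability at least $\Phi(\Phi^{-1}(3/8)-z)$.

This probability exceeds $\delta$. If $z=0$, it equals $3/8$. Otherwise it is at least $\bar\Phi(z+1)>e^{-(z+3)^2/2}=\delta$. So $A$ has conditional probability larger than $\delta$ for some value of $u$.

We always have $\|\tilde\mu-\mu\|^2\ge\|\mu\|^2-\langle\mu,e\rangle_+^2$. On $A$, it follows that
$$
\|\tilde\mu-\mu\|^2-\|f-\mu\|^2\ge2\sum_{i\ge1}h_it_i+2z|t|_2-|t|_2^2-32(d+1+\varepsilon x).
$$
For $j$ in group $i$, we have $\lambda_j^2\le2\ell_i+4$, and hence $h_i\ge(1-2\varepsilon)\lambda_j$. By (A.5), $z|t|_2\ge\sqrt{2x}\,r-3r-\sqrt{2xd}$. Young's inequality now gives (A.4).

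**Step 6: choice of $s$.** Choose $s$ with $\psi_x(s)\ge\Psi_x-1$. Lemma C.1(b) with $\gamma=1/2$ gives $|s|_2^2\le8\Psi_x$, and then $2\|s\|_*\le9\Psi_x$. In every use of (A.4) below, $r^2\le\max(|s|_2^2,2x)$. All terms proportional to $\varepsilon$ are therefore at most $C\varepsilon\Psi_x$.

If $|s|_2\ge\sqrt{2x}$, taking $j_0=0$ gives
$$
\Delta\ge(1-C\varepsilon)\Psi_x-C_\varepsilon(d+1). \tag{A.6}
$$

For the sets (2.1), we can always reduce to this case. Move mass continuously from the last nonzero coordinate to the first. Once a single coordinate remains, increase it. Stop when $|s|_2=\sqrt{2x}$. The path stays in $\Theta$, since $u\mapsto u^q$ is concave and $R\ge\sqrt{2x}$, and $\psi_x$ does not decrease along it. This proves (ii).

Finally, let $\Theta$ be general and $|s|_2<\sqrt{2x}$, so that $\psi_x(s)=2\|s\|_*+2x$. Taking $j_0=0$ gives (A.6) with an extra loss of at most $2x$. We can also obtain (A.6) with an extra loss of at most $8\lambda_1\sqrt{2x}\le\varepsilon x+C_\varepsilon\log M$, as follows.

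- If $|s|_1<4\sqrt{2x}$, use (A.3).
- Otherwise, let $j_0$ be the first index with $\sum_{j\le j_0}s_j\ge\sqrt{2x}$. This sum is below $2\sqrt{2x}\le|s|_1/2$, so $j_0<M/2$. Apply (A.4) with $t_0$ chosen so that $r=\sqrt{2x}$.

Keeping the smaller of the two losses proves (i). ∎

### A.4 Proof of Corollaries 2 and 3

Put $t=\rho D^{-1/q}$, $t_*=\frac{2-2q}{2-q}\lambda$ and $\phi(u)=2\lambda u^{1/q}-u^{2/q}$. The supremum of $\phi(u)/u$ is $c_q\lambda^{2-q}$, reached at $u=t_*^q$ (as a limit if $q=1$). The function $\phi$ is concave on $[t_*^q,\lambda^q]$ and maximal at $\lambda^q$.

Its least concave nondecreasing majorant $\bar\phi$ is therefore linear up to $t_*^q$, equal to $\phi$ up to $\lambda^q$, and constant afterwards. Jensen's inequality gives, for $s\in\Theta$,
$$
2\lambda|s|_1-|s|_2^2\le D\bar\phi(\rho^q/D)=F. \tag{A.7}
$$
Testing (A.7) on a vector of $\lfloor k\rfloor$ ones shows that $k=o(F)$. Also $d\le k$.

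Since $\sum_j(\lambda_j-\lambda)_+^2\le2\sum_j\log_+(ek/j)\le2ek$, we have
$$
\|s\|_*\le\lambda|s|_1+\sqrt{2ek}\,|s|_2 . \tag{A.8}
$$
Combine (A.8) with (A.7) applied to $(1-\gamma)s$. This gives $\Psi_0\le F/(1-\gamma)+2ek/\gamma$ for all $\gamma\in(0,1)$, so $\Psi_0\le(1+o(1))F$.

For the reverse inequality, use the following vectors.

- If $t\le t_*$, take $\lfloor(\rho/t_*)^q\rfloor$ entries equal to $t_*$.
- If $t>t_*$ and $t\ge1$, take $D$ entries equal to $\min(t,\lambda)$.
- Otherwise we eventually have $q=1$. Take $\lfloor\rho\rfloor$ entries equal to $1$.

Each vector eventually has at most $k$ nonzero entries, and $\lambda_j\ge\lambda$ for $j\le k$. Thus $\Psi_0\sim F$. Lemma C.1(c) and Corollary 1 give Corollary 2.

For $\mathsf B_0(D)$, the Cauchy–Schwarz inequality gives exactly $\Psi_x=\big((\sum_{j\le D}\lambda_j^2)^{1/2}+\sqrt{2x}\big)^2$. For $\mathsf B_1(1)$, Lemma C.1(c) and (A.8) give
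$$
\Psi_0+2x\le\Psi_x\le2\lambda\rho+2x+4\sqrt{e\rho x}+2e\rho .
$$
The last two terms are $O((\lambda\rho+x)/\sqrt\lambda)$. Corollary 3 follows from Corollary 1. ∎

## Appendix B. A Maurey argument with exact constants

Maurey's argument [Pis81], as used in [RT11, WPGY14, DRXZ14], draws a random sparse approximation and keeps one realization. We round the coordinates independently and keep their whole law. Independence removes the correlations of the dictionary, and the entropy of the law produces the weights $\lambda_j$. The resulting cost has the form of the minimax concave penalty [Zha10], in the sorted version of [FZ19].

**Lemma B.1.** *For all $\theta\in\mathbb R^M$ and $\kappa\in G$, there is a law $\nu$ with rate $\kappa$ that represents $\theta$ and satisfies*
$$
\Gamma(\nu)\le\sum_{j=1}^M\ \max_{0\le s\le|\theta|_{(j)}}(2a_js-\kappa s^2)+9K\log K .
$$

*Proof.* The labels are exchangeable under $\pi_0$, so assume $|\theta_1|\ge\dots\ge|\theta_M|$. Put
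$$
p_j=\min(1,\kappa|\theta_j|/a_j),\qquad S=\{j:p_j=1\},\qquad k=\max\Big(1,\Big\lceil\sum_jp_j\Big\rceil\Big).
$$
Set $v_j=\star$ on $S$. Off $S$, independently, set $v_j=\operatorname{sign}(\theta_j)a_j/\kappa$ with probability $p_j$, and $v_j=0$ otherwise. This law represents $\theta$, and off $S$ we have $\kappa\operatorname{Var}(v_j)=a_j|\theta_j|-\kappa\theta_j^2$.

For $i\le j$, we have $p_i\ge p_ja_j/a_i$. The average of $\lambda_1^2,\dots,\lambda_j^2$ is at most $\lambda_j^2+2$, so the average of $a_1,\dots,a_j$ is at most $a_j+2\le2a_j$. Convexity of $a\mapsto1/a$ gives $k\ge jp_j/2$. Hence $\log(p_jM/k)\le\lambda_j^2/2$.

Dropping the nonpositive terms $(1-p_j)\log(1-p_j)$, we have
$$
\mathcal K(\nu,\pi_0)\le\log K+k\log2+M\log\Big(1+\frac kM\Big)+\sum_jp_j\Big[\log\frac{p_jM}k+(a_j+2)\log2\Big].
$$
Now use $k\le1+\sum_jp_j$ and $|S|\le\sum_jp_j$. The expression in braces in (A.1) is at most
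$$
\sum_jp_j\big(\lambda_j^2+1.4a_j+7.2+3\log K\big)+2\log K+3.4\ \le\ \sum_jp_ja_j^2+4.5\log K .
$$
The last step uses $K\ge4$ and $a_j-0.7\ge\lambda_j+3.4\sqrt{\log K}$.

Since $1/\kappa\le2K$, the constant term contributes at most $9K\log K$ to $\Gamma(\nu)$. An index $j\notin S$ contributes at most $2a_j|\theta_j|-\kappa\theta_j^2$, and an index $j\in S$ at most $a_j^2/\kappa$. These are the maxima in the statement. ∎

## Appendix C. A technical lemma

**Lemma C.1.** *Let $\sigma=B=1$ and $x\ge0$, and let $\Theta$ satisfy Condition 1.*

*(a) For $r\ge0$, $\ \inf_{0\le\kappa<1}\{2x/(1-\kappa)-\kappa r^2\}=2x-(r-\sqrt{2x})_+^2$.*

*(b) For $s\in\Theta$ and $\gamma\in(0,1)$, $\ \psi_x(s)\le\Psi_x/(1-\gamma)-\gamma|s|_2^2/2$.*

*(c) We have $d\le\Psi_0\le4M$ and $\Psi_0+2x\le\Psi_x\le(\sqrt{\Psi_0}+\sqrt{2x})^2$.*

*Proof.* (a) For $x,r>0$, the minimum is at $1-\kappa=\min(1,\sqrt{2x}/r)$. The other cases are immediate.

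(b) Let $r=|s|_2$ and $h(r)=(r-\sqrt{2x})_+^2$. Then $h((1-\gamma)r)\le(1-\gamma)^2h(r)$ and $2x+h(r)\ge r^2/2$. Therefore
$$
\frac{\Psi_x}{1-\gamma}\ge\frac{\psi_x((1-\gamma)s)}{1-\gamma}\ge\psi_x(s)+\gamma\big(2x+h(r)\big)\ge\psi_x(s)+\frac{\gamma r^2}2 .
$$

(c) For $s\in[0,1]^M$, we have $\psi_0(s)\ge|s|_1$, which gives $d\le\Psi_0$. Also $\Psi_0\le\sum_j\lambda_j^2\le4M$, and $\psi_x\ge\psi_0+2x$ pointwise. Finally, (a) gives $\psi_x(s)\le\psi_0(\kappa s)/\kappa+2x/(1-\kappa)$ for $\kappa\in(0,1)$. Bound $\psi_0(\kappa s)$ by $\Psi_0$ and optimize over $\kappa$. ∎
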